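\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Remark}[Theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\Ac}{\mathcal A}
\newcommand{\Bc}{\mathcal B}
\newcommand{\Ic}{\mathcal I}
\newcommand{\Pc}{\mathcal P}
\newcommand{\eps}{\varepsilon}
\newcommand{\ind}[1]{\mathbf 1_{\{#1\}}}
\newcommand{\step}[1]{\smallskip\noindent\underline{\it Step #1.}}

\begin{document}

\title{Partial fills and the loss of threshold strategies\\ in a Markov renewal market making model}
\author{Claude}
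\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the model of Fodra and Pham, a market maker posts orders of a fixed size $L$ and pays a penalty $\eta Y_T^2$ on her final inventory. Their approximate controls for small $\eta$ are thresholds in the inventory. We determine, up to a universal factor, how much the best threshold strategy can lose. The worst-case loss is zero if orders are never partially filled. For every other execution law it lies between $\frac{2}{27}\eta L^2$ and $2\eta L^2$, however rare the partial fills are. The upper bound holds for all horizons, all risk aversions and all bounded continuous intensities, and comes from rounding a convex relaxation. The lower bound extends to rules that change their decision at most $K$ times along the inventory axis. For each $K$, we construct a market with $O(K^2)$ expected trades in which all these rules lose a fixed multiple of $\eta L^2$ for every small $\eta$. This market has no fees, and the risk-neutral agent is indifferent to posting during part of the session. In it the Fodra--Pham expansion fails at first order, and no posting rule given by the sign of a polynomial of degree at most $K$ in the inventory is first-order optimal.
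\end{abstract}

\noindent{\bf Keywords:} Market making, Markov renewal process, partial fills, threshold strategy, convex relaxation, lower bound.

\section{Introduction}

Two lines of research describe how an agent should react to the size of her inventory. (i) {\it Market making models}: since \cite{AS}, inventory risk has been handled by skewing quotes, so that a longer agent buys less and sells more; see \cite{GLF}, and \cite{GP} for markets where orders are only partly executed. Fodra and Pham \cite{FP} consider a large tick asset whose price is the Markov renewal process of \cite{FP0}. Their agent decides at each instant whether to post a lot of size $L$ on each side of the book. They solve the risk-neutral problem, and for a small terminal penalty $\eta Y_T^2$ they propose to post when the inventory is on the proper side of an explicit threshold. (ii) {\it Admission control}: here the optimality of thresholds is itself the object of study. It holds in the loss system of \cite{OB}, where the jobs of a batch can be admitted separately. For batches that must be accepted whole, \c{C}il, \"Ormeci and Karaesmen \cite{COK} prove monotonicity in a single-server queue with constant batch size, and give counterexamples when the size varies. Similar irregularities occur in the dynamic knapsack problem \cite{PRK}.

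The market maker of \cite{FP} faces batches of variable size. A price jump executes her whole lot, a small trade may execute only part of it, and she has to accept both by a single decision taken in advance. One may therefore suspect from (ii) that thresholds are not exactly optimal. The works above do not say how much they lose, or whether the loss accumulates over a long session.

This paper answers both questions, and thereby measures how far the controls of \cite{FP} can be improved without changing their form. We first show that {\bf in every market of the model, some threshold strategy loses at most $2\eta L^2$} (Theorem \ref{thm:upper}). The constant does not depend on the horizon, the intensities, the execution laws or the initial state, and $\eta$ need not be small.

We then show that {\bf this order cannot be improved for any execution law that allows a partial fill} (Theorem \ref{thm:lower}). Given such a law and an integer $K$, we construct a market and an initial state in which every rule with at most $K$ switches along the inventory axis loses almost $\kappa\eta L^2$, for all small $\eta$. The constant $\kappa\in[\frac2{27},\frac18]$ is explicit. The example combines two features of the model, the strong mean reversion of the price and the full execution at price jumps. When the price flickers between two ticks, whole lots can be unwound for free, and only the inventory modulo $L$ matters. The example has no fees, and it has exact ties, that is, periods where posting has zero risk-neutral gain. It shows in passing that the expansion of \cite{FP} needs an assumption excluding ties. Without partial fills thresholds are optimal, so the worst-case loss obeys a dichotomy (Corollary \ref{cor:dichotomy}).

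Several of our tools are classical. We use uniformization \cite{Lip}, and the case without partial fills follows the constant batch argument of \cite{COK}. Rounding a relaxed control with bounded error is familiar from sum-up rounding \cite{SBD}. That scheme remembers the accumulated error, whereas a threshold strategy sees only the current state, and this is the difficulty here. Horizon-free bounds through Bellman inequalities appear in online allocation \cite{VBG}, with an offline benchmark and constants that depend on the arrival distribution. Our new ingredient is Lemma \ref{lem:round}, which charges each rounding error to a maximal second difference of the relaxed value function.

Section \ref{sec:model} recalls the model and defines the classes of strategies. Section \ref{sec:upper} proves the upper bound and Section \ref{sec:lower} the lower bound. Section \ref{sec:conclusion} concludes, and two standard lemmas are proved in the Appendix.

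\subsubsection*{Notation}

We write $[x]^+:=\max(x,0)$ and $[x]^-:=\max(-x,0)$. For a function $u$ on $\R$, we set
\[
Du(y):=u(y+L)+u(y-L)-2u(y),\qquad Mu(y):=\sup_{|m-y|\le L}Du(m).
\]
On functions of several variables, $D$ and $M$ act on the inventory. The operator $M$ is sublinear, commutes with translations and reflections, and is nonnegative on convex functions.

\section{The market making problem}\label{sec:model}

\subsubsection*{The price and the order flow}

We use the model of \cite{FP}. The mid-price is $P_t$, the spread is $2\delta>0$, the direction of the last price jump is $I_t\in\{-1,+1\}$, and the time elapsed since that jump is $S_t$. The index $\nu=+$ denotes the strong side of the book, which lies in the direction of the last jump, and $\nu=-$ the weak side. Two kinds of events occur on side $\nu$.
\begin{enumerate}
\item {\it Price jumps}, at rate $h_\nu(S_t)$, send $(P,I,S)$ to $(P+2\delta\nu I,\nu I,0)$. They have size $k=L$.
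\item {\it Small trades}, at rate $\lambda_\nu(S_t):=\frac{1+\nu\rho}{2}\lambda(S_t)$, leave $(P,I,S)$ unchanged. Their sizes $k$ are independent, with law $\vartheta_\nu$ on $\{0,\dots,L\}$ and mean $\vartheta_\nu^1$.
\end{enumerate}
Here $\rho\in(-1,1)$, and $h_\pm,\lambda$ are nonnegative, bounded and continuous. The hazards $h_\pm$ determine the renewal laws and the correlation of successive jumps.

A strategy is a predictable pair $\ell=(\ell^+,\ell^-)$ with values in $\{0,1\}$. At an event of size $k$ on side $\nu$, the inventory $Y$ changes by $-\nu Ik\ell^\nu$ and the cash $X$ by $k\ell^\nu(\nu IP+\delta-\eps)$. In these expressions $I$ and $P$ are taken just before the event, and $\eps\ge0$ is the fee. The agent maximizes
\begin{equation}\label{eq:criterion}
\E\big[X_T+Y_TP_T-\eta Y_T^2\big].
\end{equation}
We call $(L,\vartheta_+,\vartheta_-)$ the {\it execution laws} and $(h_\pm,\lambda,\rho,\delta,\eps,T)$ the {\it market}. We say that {\it partial fills occur} if $\vartheta_+$ or $\vartheta_-$ charges $\{1,\dots,L-1\}$.

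\subsubsection*{The cost of a strategy}

Let $Q:=IY$ be the strong inventory, and $\theta(t,s):=\E[P_T-P_t\mid I_t=1,S_t=s]$. The process $P_t+I_t\theta(t,S_t)$ is a martingale. When fills are valued at this price, posting on side $\nu$ earns at the bounded rate
\begin{equation}\label{eq:G}
G_\nu(t,s):=\lambda_\nu(s)\vartheta_\nu^1\big(\delta-\eps-\nu\theta(t,s)\big)-h_\nu(s)L\big(\delta+\eps+\theta(t,0)\big).
\end{equation}
Hence, as in \cite[Section 5]{FP}, the criterion \eqref{eq:criterion} equals the optimal risk-neutral value minus
\begin{equation}\label{eq:J}
J^\ell(t,s,q):=\E_{t,s,q}\Big[\int_t^T\sum_{\nu=\pm}\big([G_\nu]^+-\ell^\nu_rG_\nu\big)(r,S_r)\,dr+\eta Q_T^2\Big].
\end{equation}
The integrand is nonnegative. We set $\zeta:=\inf_\ell J^\ell$, and call $J^\ell-\zeta$ the {\it loss} of $\ell$. It is exactly the shortfall of $\ell$ in the criterion \eqref{eq:criterion}.

\begin{Definition}
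A {\it threshold strategy} has the form $\ell^\nu_t=\phi_\nu(t,S_{t-},Q_{t-})$, where $\phi_\nu$ is Borel and nondecreasing in $\nu q$. A {\it $K$-switch strategy} has the form $\ell_t^\nu=\phi_\nu(t,(P_r)_{r<t},Y_{t-})$, where $\phi_\nu$ is measurable and, for each time and price history, changes value at most $K$ times as $y$ runs through $\Z$.
\end{Definition}

Threshold strategies are $1$-switch strategies. The risk-neutral control $\hat\ell^\nu=\ind{G_\nu>0}$ of \cite{FP} is a threshold strategy. So is their approximate control, which compares $G_\nu$ with an affine function of $q$, nonincreasing in $\nu q$.

\subsubsection*{The dynamic programming equations}

We let $q$ range over $\R$. Let $\Bc$ be the space of Borel functions $u(t,s,q)$ such that $|u|/(1+q^2)$ is bounded. Fix $\Lambda>\max_\nu\sup(h_\nu+\lambda_\nu)$. For $\ell\in[0,1]$, define
\begin{align*}
\Pc_\nu^\ell u(t,s,q)&:=\frac{h_\nu(s)}{\Lambda}\,u(t,0,\nu q-\ell L)+\frac{\lambda_\nu(s)}{\Lambda}\int u(t,s,q-\nu\ell k)\,\vartheta_\nu(dk)\\
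&\qquad+\Big(1-\frac{h_\nu(s)+\lambda_\nu(s)}{\Lambda}\Big)u(t,s,q),\\
\Ac_\nu^\ell u&:=\Pc_\nu^\ell u+\Lambda^{-1}\big([G_\nu]^+-\ell G_\nu\big).
\end{align*}
For a function $c(q)$ and a pair $(H_\nu)_{\nu=\pm}$, let
\[
\Ic(c,H_\nu)(t,s,q):=e^{-2\Lambda(T-t)}c(q)+\sum_{\nu=\pm}\int_t^T\Lambda e^{-2\Lambda(r-t)}H_\nu(r,s+r-t,q)\,dr .
\]
Both $\Pc_\nu^\ell$ and $\Ic$ are averages, with weights of total mass one. We consider three maps on $\Bc$:
\[
\Psi u:=\Ic\Big(\eta q^2,\min_{\ell\in\{0,1\}}\Ac_\nu^\ell u\Big),\qquad
\bar\Psi u:=\Ic\Big(\eta q^2,\inf_{\ell\in[0,1]\cap\mathbb Q}\Ac_\nu^\ell u\Big),\qquad
\Psi^\phi u:=\Ic\big(\eta q^2,\Ac_\nu^{\phi_\nu}u\big),
\]
where $\phi_\nu(t,s,q)\in\{0,1\}$ is a Borel feedback rule. The restriction to rationals only serves measurability. When $u$ is continuous in $q$, the infimum is a minimum over $[0,1]$.

\begin{Lemma}\label{lem:dp}
Each of the three maps has a unique fixed point in $\Bc$. It is the limit of the iterates started from any element of $\Bc$, and it lies below every $u\in\Bc$ whose image is at most $u$. The fixed points of $\Psi$ and $\Psi^\phi$ are $\zeta$ and $J^\phi$, and the rule $\ind{\Ac_\nu^1\zeta<\Ac_\nu^0\zeta}$ is optimal.
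\end{Lemma}
\begin{proof}
See Appendix \ref{app:dp}.
\end{proof}

In the variable $y:=-\nu q$, we have $\nu q-\ell L=-(y+\ell L)$ and $q-\nu\ell k=-\nu(y+\ell k)$. Thus, for fixed $(t,s,\nu)$ and up to an additive constant, $\Ac_\nu^\ell u$ has the form
\begin{equation}\label{eq:g}
g(y,\ell):=\sum_jw_j\,u_j(y+\ell k_j)-\gamma\ell,\qquad w_j\ge0,\quad k_j\in[0,L],\quad\gamma\in\R .
\end{equation}
The sum is finite and equals $\Pc^\ell_\nu u$. Each $u_j$ is $u(t,0,\cdot)$ or $u(t,s,\cdot)$, possibly reflected. Threshold rules are those which are nonincreasing in $y$.

\section{Threshold strategies: a convex relaxation approach}\label{sec:upper}

\subsection{The case without partial fills}

\begin{Proposition}\label{prop:aon}
If no partial fills occur, then some threshold strategy is optimal.
\end{Proposition}
\begin{proof}
Let $\mathcal C$ be the class of functions $u$ on $\R$ for which $\Delta u(y):=u(y+L)-u(y)$ is nondecreasing. It contains $\eta y^2$ and the constants, and is stable under averages, positive combinations, translations, reflections and pointwise limits.

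Suppose that $u(t,s,\cdot)\in\mathcal C$ for all $(t,s)$. In \eqref{eq:g} only the sizes $0$ and $L$ have positive weight, so $g(y,\ell)=a(y)+b(y+\ell L)-\gamma\ell$ with $a,b\in\mathcal C$. The function $\min(b(y),b(y+L)-\gamma)$ has increment
\[
\gamma+[\Delta b(y)-\gamma]^+-[\Delta b(y+L)-\gamma]^-,
\]
which is nondecreasing. Hence $\Psi$ preserves $\mathcal C$, and $\zeta(t,s,\cdot)\in\mathcal C$ by Lemma \ref{lem:dp}. For $u=\zeta$, the optimal rule is $\ind{\Delta b(y)<\gamma}$, which is nonincreasing in $y$.
\end{proof}

\subsection{The general case}

Let $\bar\zeta$ be the fixed point of $\bar\Psi$. It describes an agent who may commit in advance to any fraction $\ell$ of the next fill. If the $u_j$ are convex, then \eqref{eq:g} is jointly convex in $(y,\ell)$, and its minimum over $\ell\in[0,1]$ is convex in $y$. So $\bar\Psi$ preserves convexity in $q$. Moreover $\bar\Psi\zeta\le\Psi\zeta=\zeta$. Lemma \ref{lem:dp} gives
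\begin{equation}\label{eq:relax}
\bar\zeta\ \text{ is convex in } q,\qquad \bar\zeta\le\zeta .
\end{equation}
We shall make the binary decision that is best according to $\bar\zeta$. The following lemma controls the error of one such decision.

\begin{Lemma}\label{lem:round}
Let $g$ be given by \eqref{eq:g} with convex functions $u_j:\R\to\R$, and set $H(y):=\min_{\ell\in[0,1]}g(y,\ell)$. If $\ell\in\{0,1\}$ satisfies $g(y,\ell)\le g(y,1-\ell)$, then
\begin{equation}\label{eq:round}
g(y,\ell)-H(y)+MH(y)\ \le\ \sum_jw_j\,Mu_j(y+\ell k_j).
\end{equation}
\end{Lemma}

\begin{proof}
\step1 Replacing $u_j(x)$ by $u_j(k_j-x)$ and $\gamma$ by $-\gamma$ turns $g(y,\ell)$ into $g(-y,1-\ell)+\gamma$. This exchanges the cases $\ell=0$ and $\ell=1$ of the statement. After a translation we may thus assume that $y=0$, $\ell=0$ and $g(0,0)\le g(0,1)$.

Let $u_j'$ denote right derivatives. The right derivative of $g(x,\cdot)$ is
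\[
\psi(x,v):=\sum_jw_jk_j\,u_j'(x+vk_j)-\gamma .
\]
An inequality $x+vk\le x'+v'k$ that holds for $k=0$ and $k=L$ holds for every $k\in[0,L]$. Therefore
\begin{equation}\label{eq:order}
x\le x'\ \text{ and }\ x+vL\le x'+v'L\quad\Longrightarrow\quad\psi(x,v)\le\psi(x',v').
\end{equation}
Let $\Gamma:=g(0,0)-H(0)$. Since $\psi(0,\cdot)$ is nondecreasing and has a nonnegative integral over $[0,1]$,
\begin{equation}\label{eq:Gamma}
\Gamma=\int_0^1[\psi(0,v)]^-dv\ \le\ \int_0^1[\psi(0,v)]^+dv,\qquad \psi(0,1)\ge0 .
\end{equation}

\step2 Fix $m=\tau L$ with $\tau\in[-1,1]$, and let $a$ be the smallest minimizer of $g(m,\cdot)$ on $[0,1]$. We claim that
\begin{equation}\label{eq:window}
\tau+a\le1 .
\end{equation}
This is clear for $\tau\le0$. For $\tau>0$, \eqref{eq:order} gives $\psi(m,1-\tau)\ge\psi(0,1)\ge0$. So $g(m,\cdot)$ is nondecreasing on $[1-\tau,1]$, and $a\le1-\tau$.

By \eqref{eq:window}, all the points $m+ak_j$ belong to $[-L,L]$. Put $e(x):=g(x,a)-H(x)\ge0$. As $e(m)=0$, we obtain
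\begin{equation}\label{eq:DH}
DH(m)+e(m-L)+e(m+L)=\sum_jw_j\,Du_j(m+ak_j)\ \le\ \sum_jw_j\,Mu_j(0).
\end{equation}

\step3 We show that $e(m-L)+e(m+L)\ge\Gamma$, and we may assume that $\Gamma>0$. By \eqref{eq:order} and \eqref{eq:window}, $\psi(m-L,v)\le\psi(0,v-a)$. Minimizing $g(m-L,\cdot)$ over $[a,1]$ then yields
\[
e(m-L)\ \ge\ \int_a^1[\psi(m-L,v)]^-dv\ \ge\ \int_0^{1-a}[\psi(0,v)]^-dv\ \ge\ (1-a)\Gamma,
\]
because $[\psi(0,\cdot)]^-$ is nonincreasing.

Next, $\tau+a\ge0$. Otherwise $\tau<0$ and $a<1$, so that $0\le\psi(m,a)\le\psi(0,0)$ by optimality of $a$ and \eqref{eq:order}, which contradicts $\Gamma>0$. Hence \eqref{eq:order} gives $\psi(m+L,v)\ge\psi(0,v+1-a)$. Minimizing $g(m+L,\cdot)$ over $[0,a]$ yields
\[
e(m+L)\ \ge\ \int_0^a[\psi(m+L,v)]^+dv\ \ge\ \int_{1-a}^1[\psi(0,v)]^+dv\ \ge\ a\Gamma,
\]
by \eqref{eq:Gamma} and because $[\psi(0,\cdot)]^+$ is nondecreasing.

Inserting the two bounds in \eqref{eq:DH} gives $DH(m)+\Gamma\le\sum_jw_jMu_j(0)$. The supremum over $m\in[-L,L]$ is \eqref{eq:round}.
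\end{proof}

\begin{Theorem}\label{thm:upper}
Consider any market, any execution laws and any $\eta\ge0$. Let $\phi_\nu(t,s,q)=1$ if
\begin{equation}\label{eq:rule}
G_\nu(t,s)>h_\nu(s)\big(\bar\zeta(t,0,\nu q-L)-\bar\zeta(t,0,\nu q)\big)+\lambda_\nu(s)\int\big(\bar\zeta(t,s,q-\nu k)-\bar\zeta(t,s,q)\big)\vartheta_\nu(dk),
\end{equation}
and $\phi_\nu(t,s,q)=0$ otherwise. Then $\phi$ is a threshold strategy and, at every $(t,s,q)$,
\[
\bar\zeta\ \le\ \zeta\ \le\ J^\phi\ \le\ \bar\zeta+2\eta L^2 .
\]
In particular, the loss of $\phi$ is at most $2\eta L^2$.
\end{Theorem}

\begin{proof}
Condition \eqref{eq:rule} means that $\Ac_\nu^1\bar\zeta<\Ac_\nu^0\bar\zeta$, or $g(y,1)<g(y,0)$ in the notation \eqref{eq:g}. By convexity, $g(y,1)-g(y,0)$ is nondecreasing in $y$. So $\phi$ is a threshold strategy. In view of \eqref{eq:relax}, only the last inequality remains to be proved.

Let $H_\nu:=\min_{\ell\in[0,1]}\Ac_\nu^\ell\bar\zeta$, so that $\bar\zeta=\Ic(\eta q^2,H_\nu)$. Since $M$ is sublinear and $M(\eta q^2)=2\eta L^2$,
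\begin{equation}\label{eq:sub}
M\bar\zeta\ \le\ \Ic(2\eta L^2,MH_\nu).
\end{equation}
Since $M$ commutes with reflections, Lemma \ref{lem:round} reads $\Ac_\nu^{\phi_\nu}\bar\zeta-H_\nu+MH_\nu\le\Pc_\nu^{\phi_\nu}M\bar\zeta$. Equivalently,
\begin{equation}\label{eq:onestep}
\Ac_\nu^{\phi_\nu}(\bar\zeta-M\bar\zeta)\ \le\ H_\nu-MH_\nu .
\end{equation}
Consider $U:=\bar\zeta-M\bar\zeta+2\eta L^2\in\Bc$. Using \eqref{eq:sub}, then \eqref{eq:onestep}, we find
\[
U\ \ge\ \Ic\big(\eta q^2,\,H_\nu-MH_\nu+2\eta L^2\big)\ \ge\ \Ic\big(\eta q^2,\Ac_\nu^{\phi_\nu}U\big)=\Psi^\phi U .
\]
Lemma \ref{lem:dp} gives $J^\phi\le U$. Finally $M\bar\zeta\ge0$, so $U\le\bar\zeta+2\eta L^2$.
\end{proof}

\subsubsection*{Financial interpretation}

A binary decision is costly only when the relaxed agent would take a fractional fill. Such an agent is at a target position, and she offsets part of any small change in her inventory. This flattens her value function at earlier times. Lemma \ref{lem:round} says that the curvature removed near the current inventory pays for the whole rounding error. All the curvature comes from the terminal penalty, which supplies $2\eta L^2$. The errors therefore share one budget, whatever the number of trades.

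\begin{Remark}
The proof uses little about the penalty. If $\eta Y_T^2$ is replaced by $c(Y_T)$, with $c$ even, convex and of at most quadratic growth, it bounds the loss by $\sup_yDc(y)$. For a proportional liquidation cost $c(y)=c_0|y|$, the bound is $2c_0L$.
\end{Remark}

\section{A lower bound for small risk aversion}\label{sec:lower}

Throughout this section, partial fills occur, and $\mu\in\{+,-\}$ is a side such that $\vartheta_\mu$ charges $\{1,\dots,L-1\}$. Let $d$ be the greatest common divisor of the positive sizes charged by $\vartheta_\mu$. It generates a subgroup of $\Z/L\Z$ of order $n:=L/\gcd(d,L)\ge2$. We set
\[
\kappa:=\frac1n\sum_{j=0}^{n-1}\operatorname{dist}\Big(\frac jn,\Z\Big)^2=
\begin{cases}\frac1{12}+\frac1{6n^2},&n\text{ even},\\[2pt] \frac1{12}-\frac1{12n^2},&n\text{ odd},\end{cases}
\]
so that $\frac2{27}\le\kappa\le\frac18$. The function $W(y):=\operatorname{dist}(y,L\Z)^2$ takes values in $[0,L^2/4]$, and
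\begin{equation}\label{eq:avg}
\frac1n\sum_{j=0}^{n-1}W(x+jd)=\kappa L^2,\qquad x\in d\Z .
\end{equation}

\subsection{A flickering price}

We first choose a renewal law for which execution at a price jump costs exactly nothing. Let $\sigma\in(0,1)$, and let $\chi$ be a continuous probability density which is positive on $(0,\sigma)$ and zero elsewhere. The density
\[
f^\sigma:=\sum_{m\ge1}2^{-m}\chi^{*m}
\]
is continuous, vanishes at $0$ and has unbounded support. Its hazard rate $h^\sigma$ is therefore continuous on $\R_+$, with $h^\sigma(0)=0$. A renewal process with density $f^\sigma$ is obtained from a renewal process with density $\chi$ by retaining each epoch independently with probability $\frac12$.

\begin{Lemma}\label{lem:flicker}
If $h_+=0$ and $h_-=h^\sigma$ on $[0,T]$, then $\theta(t,0)=-\delta$ for $t\le T-\sigma$, and $\theta(t,0)\ge-\delta$ for all $t\le T$.
\end{Lemma}
\begin{proof}
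Start from $I_t=1$ and $S_t=0$. Every jump is a reversal, so $P_T-P_t$ equals $-2\delta$ if the number of jumps is odd, and $0$ otherwise. Given that the $\chi$-process has at least one epoch in $(t,T]$, the number of retained epochs is odd with probability $\frac12$. Thus $\theta(t,0)=-\delta\int_0^{T-t}\chi$.
\end{proof}

\subsection{The loss of strategies with few switches}

\begin{Theorem}\label{thm:lower}
Fix execution laws for which partial fills occur, $\delta>0$ and $\beta\in(0,\kappa/2)$. There is a constant $C$, depending only on $\beta$ and the execution laws, with the following property. For every integer $K\ge1$, there is a market with $\eps=0$ and $T=4$ such that, from the state $(t,s,q)=(0,5,0)$, the expected number of small trades is at most $CK^2$ and, for all $0<\eta\le2\beta^2\delta/L^2$,
\[
\zeta\le\beta\,\eta L^2,\qquad\text{whereas}\qquad J^\ell\ge(\kappa-\beta)\,\eta L^2\ \text{ for every $K$-switch strategy $\ell$.}
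\]
The market does not depend on $\eta$.
\end{Theorem}

\begin{proof}
\step1 {\it The market.} We use parameters $n_1,n_2>0$ and $\sigma\in(0,1)$, to be fixed in the order $n_2$, $n_1$, $\sigma$. Choose $\rho\in(-1,1)$ so that $\lambda_{-\mu}=\frac{\beta}{n_1+n_2}\lambda_\mu$. Take continuous intensities as follows.
\[
\begin{array}{c|l|l}
s&\text{small trades}&\text{price jumps}\\ \hline
{[0,4]}&\lambda=0&h_+=0,\quad h_-=h^\sigma\\[2pt]
{[5,6]}&\int_5^6\lambda_\mu=n_1&h_\pm=0\\[2pt]
{[6,7]}&\lambda=0&h_\mu=0,\quad\exp\big(-\int_6^7h_{-\mu}\big)=1-\beta\\[2pt]
{[7,8]}&\int_7^8\lambda_\mu=n_2&h_\pm=0\\[2pt]
{[8,9]}&\lambda=0&h_{-\mu}=0,\quad h_\mu(s)=h^\sigma(s-8)
\end{array}
\]
Elsewhere $\lambda=0$, and $h_\pm$ are extended continuously with $h_\pm=1$ for large $s$. These other values are not visited before $T$. On $[5,8]$ the intensities are chosen independently of $\sigma$.

Let $T_1$ be the time of the first price jump. Before $T_1$ we have $S_t=5+t$. After $T_1$ we have $S_t\le4$, so the price flickers and no small trade arrives. We may realize the small trades as the points before $T_1$ of two marked Poisson processes with intensities $\lambda_{\pm}(5+t)$, independent of each other and of the price. Let $A$ be the event that $T_1>3$ and that the Poisson process of side $-\mu$ has no point. Then
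\begin{equation}\label{eq:A}
\Prob(A^c)\le2\beta .
\end{equation}

\step2 {\it The gains.} By Lemma \ref{lem:flicker}, the jump term of \eqref{eq:G} vanishes for $t\le4-\sigma$ and is nonpositive afterwards. The price increments started from $(t,s)=(3,8)$ have the law of $-\mu$ times those started from $(3,0)$. Since no jump occurs for $s\in[7,8]$,
\[
\theta(t,5+t)=-\mu\,\theta(3,0)=\mu\delta,\qquad t\in[2,3].
\]
A jump during $[1,2]$ has probability $\beta$, and leads to the expected displacement $-\mu(2\delta-\delta)$. Hence
\[
\theta(t,5+t)=(1-\beta)\mu\delta-\beta\mu\delta=(1-2\beta)\mu\delta,\qquad t\in[0,1].
\]
Substituting in \eqref{eq:G}, we obtain three cases along the trajectories.
\begin{enumerate}
\item[(a)] For $t\in[0,1]$: $G_\mu=2\beta\delta\,\vartheta^1_\mu\lambda_\mu$ and $G_{-\mu}\ge0$.
\item[(b)] For $t\in[2,3]$, before $T_1$: $G_\mu=0$ and $G_{-\mu}\ge0$.
\item[(c)] Otherwise: $G_\pm=0$ if $t\le4-\sigma$, and $G_\pm\le0$ if $t>4-\sigma$.
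\end{enumerate}

\step3 {\it A good strategy.} Let $T^*:=\min(T_1,3)$. Post on both sides during $[0,1]$, and on neither side during $(1,\min(T_1,2)]$. During $(2,T^*]$, always post on side $-\mu$, and post on side $\mu$ if and only if $Y\notin L\Z$. During $(T^*,4-\sigma]$, post on a side if and only if a fill of size $L$ on that side would strictly reduce $|Y|$. Do not post afterwards. By (a)--(c), the integral in \eqref{eq:J} is zero.

The random walk with steps $\vartheta_\mu$ is irreducible on the subgroup of $\Z/L\Z$ generated by $d$. We fix $n_2$ so that, from any point of this subgroup, the walk visits $0$ within a Poisson$(n_2)$ number of steps with probability at least $1-\beta$. With \eqref{eq:A}, this gives
\[
\E\,W(Y_{T^*})\le\tfrac34\beta L^2
\]
for every value of $n_1$.

After $T^*$ the jumps alternate in direction, so they offer the agent purchases and sales of $L$ in turn. Thus $|Y|$ never increases, and $Y^2=W(Y_{T^*})$ after at most $2\lceil|Y_{T^*}|/L\rceil$ jumps. Given the past at $T^*$, the number of jumps in $(T^*,4-\sigma]$ dominates a binomial variable with parameters $\lfloor(1-\sigma)/\sigma\rfloor$ and $\frac12$. The law of $Y_{T^*}$ is square integrable and does not depend on $\sigma$. By dominated convergence, $\E Y_T^2\to\E W(Y_{T^*})$ as $\sigma\to0$. Once $n_1$ is chosen, we fix $\sigma$ so that $\E Y_T^2\le\beta L^2$. Then $\zeta\le\beta\eta L^2$ for every $\eta$.

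\step4 {\it A $K$-switch strategy must accept the first trades.} Let $\ell$ be a $K$-switch strategy. We may assume that $J^\ell\le\eta L^2$. The expected volume that $\ell$ declines on side $\mu$ during $[0,1]$ is $\E\int_0^1(1-\ell_t^\mu)\vartheta_\mu^1\lambda_\mu(5+t)\,dt$. By (a) and \eqref{eq:J}, it is at most $\eta L^2/(2\beta\delta)\le\beta$. So, with probability at least $1-\beta$, the agent receives the total size $Z$ of the trades on side $\mu$ during $[0,1]$.

On $\{T_1>3\}$, the price is constant up to time $3$. On this event the rule for side $\mu$ is a deterministic function $\phi(t,y)$ of time and of $y=-\mu Q$, with at most $K$ switches in $y$. Let $\Pi$ be the marked Poisson process of side $\mu$ on $[2,3]$, and $N$ its number of points. It is independent of $Z$. For $x\in\Z$, let $R(x)\in d\Z$ be the volume that $\phi$ executes against $\Pi$ when $y$ starts from $x$ at time $2$ and is moved by these fills only.

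By \eqref{eq:A}, we have $|Y_3|=Z+R(Z)$ outside an event of probability at most $3\beta$. After time $3$ only whole lots are traded, so $Y_T^2\ge W(Y_3)$. Therefore
\begin{equation}\label{eq:lowerstep}
J^\ell\ \ge\ \eta\Big(\E\,W\big(Z+R(Z)\big)-\tfrac34\beta L^2\Big).
\end{equation}

\step5 {\it A $K$-switch strategy cannot correct the remainder modulo $L$.} By Lemma \ref{lem:smooth},
\[
b:=\sum_{x\in\Z}\big|\Prob(Z=x)-\Prob(Z=x-d)\big|\ \le\ C_0\,n_1^{-1/2},
\]
where $C_0$ depends only on $\vartheta_\mu$. By telescoping, we also have $\Prob(Z=x)\le b$ for all $x$.

Condition on $\Pi$. Let $B$ be the set of integers $x$ such that, at one of the $N$ trade times, $\phi(t,\cdot)$ is not constant on the integers of $[x,x+(N+n)L]$. Each switch accounts for at most $(N+n)L$ values of $x$, so
\[
|B|\le KN(N+n)L .
\]
If $x\notin B$, the paths started from $x,x+d,\dots,x+(n-1)d$ all stay in that interval, and so they make the same decisions. Hence $R(x+jd)=R(x)$ for $0\le j<n$. With $F(x):=W(x+R(x))$, identity \eqref{eq:avg} gives
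\[
\frac1n\sum_{j=0}^{n-1}F(x+jd)=\kappa L^2,\qquad x\in d\Z\setminus B .
\]
For $0\le j<n$, the conditional expectations of $F(Z)$ and $F(Z+jd)$ differ by at most $nbL^2/4$. Moreover $Z\in d\Z$ and $\Prob(Z\in B\mid\Pi)\le b|B|$. It follows that
\[
\E\,F(Z)\ \ge\ \kappa L^2-\frac{L^2}{4}\,b\,\Big(n+KL\,\E[N(N+n)]\Big).
\]
The law of $N$ depends only on $n_2$. We can thus take $n_1=C_1K^2$, with $C_1$ depending only on $\beta$ and the execution laws, so that the last term is at most $\beta L^2/4$. Then \eqref{eq:lowerstep} gives $J^\ell\ge(\kappa-\beta)\eta L^2$. The expected number of small trades is at most $n_1+n_2+\beta\le CK^2$.
\end{proof}

\begin{Corollary}\label{cor:dichotomy}
For given execution laws, let
\[
\mathcal E:=\sup\ \frac{1}{\eta L^2}\ \inf\big\{J^\ell-\zeta:\ \ell\text{ is a threshold strategy}\big\},
\]
where the supremum is over all markets, all initial states and all $\eta>0$. Then $\mathcal E=0$ if no partial fills occur, and $\frac2{27}\le\kappa\le\mathcal E\le2$ otherwise.
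\end{Corollary}
\begin{proof}
Combine Proposition \ref{prop:aon}, Theorem \ref{thm:upper}, and Theorem \ref{thm:lower} with $K=1$ and $\beta\to0$.
\end{proof}

\subsubsection*{Financial interpretation}

The session has three stages. At first, trades are too profitable to decline, and they spread the inventory over a range of order $\sqrt{n_1}$. Next comes a period in which partial fills break even. Finally the price flickers, and whole lots can be unwound for free. The right use of the second period is to trade until the position is a whole number of lots, whether it is large or small. For $L=2$, this means posting on side $\mu$ exactly when the inventory is odd. A rule with few switches can do so only on a small part of the range, and elsewhere the remainder stays nearly uniform. With $n_1$ expected trades, order $\sqrt{n_1}$ switches are needed to remove the loss.

\begin{Remark}[The perturbation method]
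The expansion in \cite[Section 5.2]{FP} states that $\zeta=\eta\,\E[\hat Q_T^2]+o(\eta)$, where $\hat Q$ is controlled by $\hat\ell^\nu=\ind{G_\nu>0}$. In the market of Theorem \ref{thm:lower}, we have $\eta\,\E[\hat Q_T^2]=J^{\hat\ell}\ge(\kappa-\beta)\eta L^2$, while $\zeta\le\beta\eta L^2$. The expansion therefore needs an additional hypothesis. The remainder in its proof involves the indicator of $\{|G_\nu|<O(\eta)\}$, which tends to zero only where $G_\nu\ne0$, so it is natural to assume that $G_\pm(t,S_t)\ne0$ almost everywhere.

Changing the coefficients of the approximate control does not repair it, and neither does adding higher-order terms up to a fixed degree. Indeed, a rule which posts when a polynomial of degree at most $K$ in $q$ is positive is a $K$-switch strategy, whatever the dependence of its coefficients on $(\eta,t,s)$. In the market built for that $K$, it loses at least $(\kappa-2\beta)\eta L^2$.
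\end{Remark}

\begin{Remark}[Stability]
Exact ties allow a single market to work for all small $\eta$. They are not needed when $\eta$ is fixed. Two markets with uniformly close intensities can be coupled so that their events agree with probability close to one. The payoff in \eqref{eq:criterion}, net of the initial portfolio value, is bounded by a quadratic function of the number of events. So the expected payoff of a feedback rule is continuous in $(h_\pm,\lambda,\eps)$, uniformly over rules. The strategy of Step 3 is a feedback rule. Hence, for fixed $\eta$ in the range of Theorem \ref{thm:lower}, a loss of at least $(\kappa-3\beta)\eta L^2$ persists in all nearby markets, including markets with positive intensities and positive fees.
\end{Remark}

\section{Conclusion and further developments}\label{sec:conclusion}

Threshold strategies are optimal in every Markov renewal market exactly when orders are never partially filled. In all other cases their worst-case loss is of order $\eta L^2$, and it does not grow with the length of the session. Two questions remain open. The first is the exact value of $\mathcal E$ in $[\kappa,2]$. The second is computational: our thresholds come from the nonlinear equation $\bar\zeta=\bar\Psi\bar\zeta$, and we do not know whether thresholds computed from a fixed number of linear equations, as in \cite{FP}, can achieve a bound that is uniform in the horizon.

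\appendix

\section{The dynamic programming equations}\label{app:dp}

\begin{proof}[Proof of Lemma \ref{lem:dp}]
Let $\Phi$ be one of the three maps. It is order preserving and sends $\Bc$ into $\Bc$. One event changes $|q|$ by at most $L$. So, if $|u-u'|\le1+q^2$, an induction gives
\[
|\Phi^mu-\Phi^mu'|(t,s,q)\ \le\ \frac{(2\Lambda(T-t))^m}{m!}\Big(1+(|q|+mL)^2\Big).
\]
For the complete norm $\sup|u|/(1+q^2)$, the Lipschitz constant of $\Phi^m$ is thus at most $(2+m^2L^2)(2\Lambda T)^m/m!$. These constants are summable, so $\Phi$ has a unique fixed point and all iterates converge to it. If $\Phi u\le u$, the iterates started from $u$ decrease, and the fixed point is at most $u$.

The fixed point $u$ of $\Psi$ equals $\eta q^2$ at time $T$. It is absolutely continuous along each line $t\mapsto(t,s+t)$, and almost everywhere on that line
\[
(\partial_t+\partial_s)u+\Lambda\sum_{\nu=\pm}\Big(\min_{\ell\in\{0,1\}}\Ac_\nu^\ell u-u\Big)=0 .
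\]
Under the decision $(\ell^+,\ell^-)$, the jump part of the generator of $(S,Q)$ is $\Lambda\sum_\nu(\Pc_\nu^{\ell^\nu}u-u)$. The number of events is dominated by a Poisson variable and $u$ has quadratic growth, so Dynkin's formula applies. It gives $u\le J^\ell$ for every strategy, with equality for the minimizing rule. The same computation with $\Ac_\nu^{\phi_\nu}$ identifies the fixed point of $\Psi^\phi$ with $J^\phi$.
\end{proof}

\section{Translates of a compound Poisson law}

\begin{Lemma}\label{lem:smooth}
Let $Z$ be the sum of a Poisson$(n_1)$ number of independent variables with law $\vartheta_\mu$, and let $b(k):=\sum_x|\Prob(Z=x)-\Prob(Z=x-k)|$. Then $b(d)\le C_0n_1^{-1/2}$, where $C_0$ depends only on $\vartheta_\mu$.
\end{Lemma}
\begin{proof}
For a Poisson variable $V$ with mean $a$,
\[
\sum_x|\Prob(V=x)-\Prob(V=x-1)|=\E|1-V/a|\le a^{-1/2}.
\]
Write $Z=\sum_kkV_k$, where $k$ runs over the positive sizes charged by $\vartheta_\mu$ and the $V_k$ are independent Poisson variables with means $n_1\vartheta_\mu(\{k\})$. Conditioning on all of them but one gives $b(k)\le(n_1\vartheta_\mu(\{k\}))^{-1/2}$. The function $b$ is even and subadditive, and $d=\sum_kc_kk$ for some integers $c_k$. Hence $b(d)\le\sum_k|c_k|\,b(k)$.
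\end{proof}

\end{document}
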